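# Derivative-Free Posterior Sampling from a Warm Start for Rule-Based Forward Models of Finite Perimeter

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule-based programs and discontinuous simulators are a main reason to sample without derivatives, yet the guarantees for zeroth-order Langevin samplers with score-based priors assume a smooth likelihood. We study a black box that reports only whether its input lies in a Borel set $K$, so that the posterior is the prior conditioned on $K$. We assume a $\beta$-semi-log-concave prior accessed through exact denoising draws, and one $M$-warm starting point. We also assume that the perimeter of $K$ under the prior is at most $S$ times its mass.

We introduce the *backtracking denoising walk*. After $O(M+M^2(\beta+S^2)/\varepsilon^2)$ expected queries, its output has $L^1$ relative Fisher information at most $\varepsilon$. If the posterior has Cheeger constant $\psi$, taking $\varepsilon=\psi\delta$ gives total variation error $\delta$. These bounds have no explicit dependence on the dimension and require no convexity or minimum feature size of $K$. For log-concave priors, $M=2$ and $\delta=1/20$, the resulting rate $(S/\psi)^2$ is optimal up to a constant in the worst case over dimensions.

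We prove two further lower bounds with $S/\psi$ polynomial in the dimension. Random-walk Metropolis can be exponentially slow at every step size. For graded likelihoods with unrestricted jumps, every algorithm can need exponentially many queries.

## 1 Introduction

A pre-trained score-based generative model (SGM) can serve as the prior for many inverse problems. Derivative-free samplers extend this approach to forward models that can be run but not differentiated (Huang et al., 2024; Zheng et al., 2025). The paper *Provable Derivative-Free Inference with Score-Based Generative Priors* supplies a convergence theory for this setting; see also Sahin et al. (2026). Its sampler, ZO-APMC, reaches relative Fisher information $\varepsilon$ with $O(d^7/\varepsilon^4)$ evaluations. A Poincaré inequality then gives a total variation (TV) guarantee.

That paper is motivated in part by expert systems and discontinuous physics. Its theorems, however, require a log-likelihood with a Lipschitz gradient. For a pass/fail rule the log-likelihood takes the values $0$ and $-\infty$, and there is no gradient to estimate. We ask what should replace smoothness. The answer for such rules is the perimeter of the admissible set.

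There are two difficulties. First, perimeter is only an average. A set of small perimeter and good isoperimetry can be connected solely through exponentially thin passages, which no single step size resolves. Second, adapting the step size does not remove the problem. These passages have exponentially small posterior mass, so a chain that is posterior-stationary at every step almost never visits them.

We therefore halve the noise level after each rejection and let the chain stay at the finer level for a random time. This oversamples each scale in inverse proportion to its size. The total extra mass is bounded by the perimeter, and a suitable halting rule removes the bias exactly.

Our contributions are as follows.

- **A sampler for every rule of finite perimeter.** With a semi-log-concave prior, exact denoising draws and a warm start, the walk reaches approximate stationarity without any isoperimetric assumption (Theorem 1). Under a Cheeger inequality it samples in TV (Corollary 1). The TV result extends to log-likelihoods that, on the admissible set, are within a bounded distance of a Lipschitz function (Corollary 2).
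- **A matching lower bound.** At constant accuracy and warmness, $\Omega((S/\psi)^2)$ queries are necessary in high dimension, already for one linear rule and a Gaussian prior (Theorem 2).
- **Two separations.** Random-walk Metropolis can take exponential time on a set that our walk samples in polynomial time. The analogue of our theorem for arbitrary likelihoods of bounded variation is false (Theorem 3).

## 2 Background

**Problem setting.** Let $A$ be a measurable forward model on $\mathbb R^d$. Suppose that the observation $y$ is exact, quantized, or corrupted by noise that is uniform on a known set. The likelihood is then proportional to the indicator of
$$K=\{x: A(x)\text{ is compatible with }y\}.$$
For a prior $p$ with $0<p(K)<\infty$, the posterior is
$$\pi(dx)=\mathbf 1_K(x)\,p(dx)/p(K).$$
A *query* runs the forward model once and reports whether $x\in K$. We write $\mu(h)=\int h\,d\mu$.

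**Score-based generative models.** Started from $u$ at noise level $\sigma$, the reverse diffusion with exact scores produces a draw from
$$p_\sigma(dx\mid u)\propto \exp\big(-|x-u|^2/(2\sigma^2)\big)\,p(dx).$$
We call this a *denoising draw*. It is our only access to the prior. For a flat or Gaussian prior it is an explicit Gaussian draw.

**Variation and perimeter.** For an absolutely continuous measure $\mu$ and $h\in L^1(\mu)$, define
$$V_\mu(h)=\inf\Big\{\liminf_n \mu(|\nabla\varphi_n|):\ \varphi_n\text{ bounded and Lipschitz},\ \mu(|\varphi_n-h|)\to0\Big\}.\tag{1}$$
The perimeter of $K$ under the prior is $V_p(\mathbf 1_K)$. For a smooth boundary and a continuous positive density, it is the integral of $p$ over $\partial K$.

**Sampling with membership queries.** Polynomial bounds are known for convex bodies (Kannan et al., 1997; Kook et al., 2024) and for star-shaped bodies (Chandrasekaran et al., 2010). Vempala and Wibisono (2026) treat bodies that satisfy a Poincaré inequality and a volume-growth condition. We know of no earlier polynomial bound from perimeter and isoperimetry alone. Appendix A.1 gives a fuller comparison.

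## 3 Method

**Shrinking the noise.** Let $\sigma_k=2^{-k}\sigma_0$. Given $x$ and independent standard Gaussians $\xi_k$, define increasingly accurate observations of $x$ by
$$u_0=x+\sigma_0\xi_0,\qquad u_k=\tfrac14u_{k-1}+\tfrac34x+\tfrac{\sqrt3}{2}\sigma_k\xi_k\quad(k\ge1).\tag{2}$$
One can denoise $u_0,u_1,\dots$ in turn and move to the first result that lies in $K$. This is a version of the shrinkage procedure of Neal (2003). It preserves $\pi$, but it discards the fine scale after one move.

### 3.1 Proposed Method: The Backtracking Denoising Walk

Our walk keeps the failed observations on a stack and removes them one at a time at random.

---

**Algorithm 1** Backtracking denoising walk

**Input:** a point $x\in K$, a noise level $\sigma_0>0$, and $\lambda\in(0,1]$.

The stack $(u_0,\dots,u_{k-1})$ starts empty, and $k$ always denotes its current size.

**Try:** draw $u_k$ from (2) using the current $x$ and fresh noise. Draw $x'\sim p_{\sigma_k}(\cdot\mid u_k)$ and query it. If $x'\in K$, the try *succeeds*: set $x\leftarrow x'$ and leave the stack unchanged. Otherwise push $u_k$.

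1. Repeat **Try** until the first success.
2. Repeat the following.
   - With probability $1/3$, pop the stack if it is nonempty.
   - With the remaining probability $2/3$, **Try**. If the try succeeds, halt with probability $\lambda2^{-k}$.

**Output:** the current $x$.

---

Each try uses one query and one denoising draw.

**Assumption 1.** The prior has density $e^{-H}$, where $H+\frac\beta2|\cdot|^2$ is convex with values in $(-\infty,+\infty]$ and $\beta\ge0$. Its total mass may be infinite. Denoising draws are exact.

**Assumption 2.** For some $S>0$, $V_p(\mathbf 1_K)\le S\,p(K)$.

**Remark 1.** A prior with an $L_p$-Lipschitz score, as assumed for ZO-APMC, has $\beta=L_p$. Log-concave priors, including the flat prior, have $\beta=0$. Assumption 2 can hold with moderate $S$ when $p(K)$ is tiny, as two examples show.

- Let the prior be flat, and let $K$ be compact and star-shaped about every point of the ball $B(0,R)$. Then $K+B(0,t)\subset(1+t/R)K$, so $S=d/R$ is admissible.
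- Let the prior be standard Gaussian, and let $A$ return the signs of $m$ polynomials of degree $D$. Each threshold set has perimeter at most $0.4D$ (Kane, 2011), and the perimeters of the cells sum to at most twice the total of these. For $y$ drawn from the model, the mean relative perimeter is therefore at most $mD$ in every dimension.

The odds $2:1$ in Algorithm 1 give depth $k$ the extra weight $2^k=\sigma_0/\sigma_k$. The next result shows that the perimeter pays for all depths together.

**Proposition 1.** *Let Assumptions 1–2 hold and $\sigma_0^{-2}\ge2\beta$. Let $J$ be the number of failures in line 1 when $x\sim\pi$. Then*
$$W:=\sum_{k\ge0}2^k\,\mathbb P(J\ge k)\le 1+80\,\sigma_0S .$$

### 3.2 Stationarity in $L^1$

Balasubramanian et al. (2022) measure stationarity by $\mathrm{FI}(\nu\|\pi)=\nu(|\nabla\log\rho|^2)$, where $\rho=d\nu/d\pi$. Perimeter is an $L^1$ quantity, so we use the first moment $\nu(|\nabla\log\rho|)=\pi(|\nabla\rho|)$. In relaxed form this is
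$$\mathrm{FI}_1(\nu\|\pi):=V_\pi(d\nu/d\pi).$$
For smooth ratios, $\mathrm{FI}_1\le\sqrt{\mathrm{FI}}$. Only the ratio is differentiated, so $\pi$ itself may be discontinuous.

### 3.3 General Convergence Results

**Assumption 3.** The input point has law $\nu_0\le M\pi$. We call such a law $M$-warm.

**Theorem 1.** *Let Assumptions 1–3 hold and $\sigma_0^{-2}\ge2\beta$. Algorithm 1 halts almost surely, and its input–output kernel is reversible with respect to $\pi$. Its output law $\nu$ and its number of queries $Q$ satisfy*
$$\mathrm{FI}_1(\nu\|\pi)\le\frac{5}{2\sigma_0}\sqrt{\lambda MW},\qquad \mathbb E Q\le\frac{2MW}{\lambda}.\tag{3}$$
*In particular, $\sigma_0^{-1}=\max\{\sqrt{2\beta},80S\}$ and $\lambda=\min\{1,\sigma_0^2\varepsilon^2/(13M)\}$ give*
$$\mathrm{FI}_1(\nu\|\pi)\le\varepsilon,\qquad \mathbb EQ=O\Big(M+\frac{M^2(\beta+S^2)}{\varepsilon^2}\Big).$$

The set $K$ may be disconnected and may have features at infinitely many scales. A TV guarantee requires isoperimetry in addition.

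**Assumption 4.** For every bounded Lipschitz $\varphi$, the posterior satisfies the Cheeger inequality $\psi\inf_{c}\pi(|\varphi-c|)\le\pi(|\nabla\varphi|)$.

**Corollary 1.** *Under Assumptions 1–4, Algorithm 1 with the parameters of Theorem 1 for $\varepsilon=\psi\delta$ satisfies*
$$\|\nu-\pi\|_{\rm TV}\le\delta,\qquad \mathbb EQ=O\Big(M+\frac{M^2(\beta+S^2)}{\psi^2\delta^2}\Big).$$

**Remark 2.** Suppose that each denoising draw is only within TV distance $\eta$ of the exact one, uniformly in its inputs. Coupling the draws one at a time shows that the exact and inexact runs coincide except with probability at most $\eta\,\mathbb EQ$. We count denoising draws, not the network evaluations inside them.

A hard rule can be combined with a graded data misfit by adding one coordinate.

**Corollary 2.** *Let $\pi\propto\ell p$, where $\ell\ge0$ is Borel, $0<p(\ell)<\infty$ and $V_p(\ell)\le S\,p(\ell)$. Let Assumptions 1, 3 and 4 hold. Suppose that*
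$$e^{-f-b}\le\ell\le e^{-f}\quad\text{on }\{\ell>0\}$$
*for some $b\ge0$ and some $G$-Lipschitz $f$ with $G\ge\psi$. The function $f$ need not be known. Then TV error $\delta$ is attainable with*
$$O\Big(M+\frac{e^{3b}M^2(\beta+S^2+G^2)}{\psi^2\delta^2}\Big)$$
*expected evaluations of $\ell$.*

## 4 Lower Bounds

In this section an algorithm knows the prior and receives one draw from the starting law. It may be randomized and adaptive, with unlimited computation between queries. The constants $c,C>0$ are universal.

### 4.1 Optimality of the Rate

**Theorem 2.** *Let $S\ge C\psi>0$. In some dimension $d=O((S/\psi)^2)$, there are a Gaussian prior and a family of half-spaces satisfying Assumptions 2 and 4 with the following property. Any algorithm that attains TV error $1/20$ for every member and every $2$-warm start makes at least $c(S/\psi)^2$ expected queries on some such input.*

Thus Corollary 1 has the optimal dependence on $S/\psi$ for log-concave priors. Taking $\psi=20\varepsilon$ shows that the factor $S^2/\varepsilon^2$ in Theorem 1 is also optimal. We do not claim optimality in $M$, $\delta$ or $\beta$.

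### 4.2 Thin Passages and Graded Likelihoods

**Theorem 3.** *The following hold in $\mathbb R^{d+1}$ for all large $d$.*

*(a) For the flat prior there are a set with $S/\psi=O(d^3)$ and a $2$-warm start from which Gaussian random-walk Metropolis needs at least $e^{d/2}/32$ steps to reach TV error $1/4$. This holds for every sequence of isotropic step sizes chosen independently of the trajectory.*

*(b) For a uniform prior on a box there is a family of likelihoods $1\le\ell\le9^d$ with $V_p(\ell)/p(\ell)=O(d^2)$ and $\psi\ge c/\sqrt d$, for each of which the prior is $2$-warm. Any algorithm that starts from the prior and attains TV error $1/20$ on the whole family makes at least $c\,2^d$ expected evaluations of $\ell$ on some member.*

Algorithm 1 samples the set in (a) to constant accuracy with $O(d^6)$ expected queries. Part (b) shows that an exponential dependence on $b$ in Corollary 2 is unavoidable.

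## 5 Conclusion

For pass/fail forward models with a log-concave prior and a constant-warm start, the worst-case cost of constant-accuracy sampling is the squared ratio of relative perimeter to Cheeger constant. The rule needs no other regularity.

The main limitations are the warm start, the semi-log-concavity of the prior, and the polynomial dependence on the accuracy. Corollary 1 also uses the Cheeger inequality. This is stronger than the Poincaré inequality in general, although the two are equivalent up to universal constants for log-concave measures (Milman, 2009). We report no experiments.

## A Appendix

### A.1 Comparison to Related Work

**Black-box posterior sampling.** ZO-APMC allows a start of finite KL divergence and controls the usual FI, but needs a smooth likelihood. Smoothness is also assumed in the Metropolis bounds of Andrieu et al. (2024) and the first-order bounds of Chewi and Wibisono (2026) and Guo et al. (2026). The exact sampler of arXiv:2612.35381 is dimension-free for Lipschitz log-likelihoods. Takao et al. (2026) use noising and denoising as a Metropolis proposal for non-differentiable models. Alternating these two steps is the basis of the proximal sampler (Lee et al., 2021).

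**Membership oracles.** The closest result is that of Vempala and Wibisono (2026). They need only a Poincaré inequality and obtain high accuracy, but they bound the volumes of the outer neighbourhoods of $K$. The two sets of hypotheses are incomparable. For the set in Theorem 3(a), the neighbourhood of radius $\sqrt d\,2^{-d}$ already has at least $(3\sqrt d)^d/2$ times its volume. For convex bodies containing a unit ball, Corollary 1 recovers the ball-walk rate $d^2/\psi^2$ of Kannan et al. (1997) at constant $M$ and $\delta$.

**Borrowed ideas.** The observations (2) are the Gaussian "crumbs" of Neal (2003) and Thompson and Neal (2010). They also form a discrete stochastic localization (Eldan, 2013). Eldan and Gross (2022) relate boundary size to a localization martingale on the hypercube. Backtracking on a weighted tree is due to Sinclair and Jerrum (1989), and Narayanan et al. (2023) use multiscale walks for convex bodies. The exponential lift in Corollary 2 appears in Kook and Vempala (2025). We believe that the depth weighting, its halting rule and their analysis through the perimeter are new.

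### A.2 Proofs

**Notation.** All upper bounds refer to one experiment. Draw $X$, and define $U_0,U_1,\dots$ by (2) with $x=X$. Given these, draw $X_k'\sim p_k:=p_{\sigma_k}(\cdot\mid U_k)$ independently. Set
$$J=\min\{k:X'_k\in K\},\qquad X^+=X'_J,\qquad m_k=p_k(K),\qquad \Pi_k=\prod_{i<k}(1-m_i).$$
Let $\mathcal F_k=\sigma(U_0,\dots,U_k)$.

We write $\mathbb E$ and $\mathbb P$ when $X\sim\pi$, $\mathbb E_x$ and $\mathbb P_x$ when $X=x$, and $\mathbb E_p$ when $X\sim p$. If $p$ has infinite mass, $\mathbb E_p$ is a $\sigma$-finite integral, which becomes a probability after conditioning on $U_0$. Put $q_k=\mathbb P(J\ge k)$.

#### A.2.1 Lemmas

**Lemma 1** (Bakry and Ledoux, 1996; Caffarelli, 2000). *Let $\mu\propto e^{-F}$ be a probability measure with $F-\frac\alpha2|\cdot|^2$ convex, possibly extended-valued, and $\alpha>0$. For Lipschitz $\varphi$,*
$$\mathrm{Var}_\mu(\varphi)\le\alpha^{-1}\mu(|\nabla\varphi|^2),\qquad \inf_c\mu(|\varphi-c|)\le1.26\,\alpha^{-1/2}\mu(|\nabla\varphi|).$$

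The uniform law on a box with sides at most $3$ is the image of the standard Gaussian under a $2$-Lipschitz map. Its Cheeger constant is therefore at least a universal $c>0$.

**Lemma 2.** *Under $\mathbb E_p$, the conditional law of $X$ given $\mathcal F_k$ is $p_k$. Under $\mathbb P$, $J$ is finite almost surely and*
$$\mathbb P(J=k)=\mathbb E_p[\Pi_km_k^2]/p(K).\tag{4}$$

*Proof.* Set $Y_0=\sigma_0^{-2}U_0$ and $Y_k=\sigma_k^{-2}U_k-\sigma_{k-1}^{-2}U_{k-1}$. By (2),
$$Y_k=a_kX+\sqrt{a_k}\,\xi_k,\qquad a_0=\sigma_0^{-2},\quad a_k=\tfrac34\sigma_k^{-2}\ \ (k\ge1).\tag{5}$$
We have $\sum_{i\le k}a_i=\sigma_k^{-2}$ and $\sum_{i\le k}Y_i=\sigma_k^{-2}U_k$, so Bayes' rule gives the first claim.

Thus $m_k$ is the martingale $\mathbb E_p[\mathbf 1_K(X)\mid\mathcal F_k]$. Since $U_k\to X$, it converges to $\mathbf 1_K(X)$. Hence $\Pi_k\to0$ on $\{X\in K\}$, and $J$ is finite there. Finally,
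$$p(K)\,\mathbb P(J=k)=\mathbb E_p[\mathbf 1_K(X)\Pi_km_k]=\mathbb E_p[\Pi_km_k^2].\qquad\square$$

#### A.2.2 Proof of Proposition 1

**Step 1: a one-scale inequality.** Fix $k\ge1$, and write $E$ for $\mathbb E_p[\,\cdot\mid\mathcal F_{k-1}]$. We claim that
$$(1-m_{k-1})\,E[m_k^2]\le\tfrac{29}2\,E[m_k^2(1-m_k)].\tag{6}$$

Because $\sigma_0^{-2}\ge2\beta$, Lemma 1 applies to $p_{k-1}$ with $\alpha=\frac18\sigma_k^{-2}$ and to $p_k$ with $\alpha=\frac78\sigma_k^{-2}$. Poincaré constants are subadditive under independent sums. By (2), the conditional law of $U_k$ therefore has Poincaré constant at most
$$\big(\tfrac9{16}\cdot8+\tfrac34\big)\sigma_k^2=\tfrac{21}4\sigma_k^2.$$

As a function of $U_k$, $m_k$ has gradient $\sigma_k^{-2}\mathrm{Cov}_{p_k}(\mathbf 1_K(X),X)$. The covariance matrix of $p_k$ is at most $\frac87\sigma_k^2I$. Hence
$$|\nabla m_k|^2\le\tfrac87\sigma_k^{-2}m_k(1-m_k).$$
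Applying the Poincaré inequality to $m_k^{3/2}$ gives
$$E[m_k^3]-\big(E[m_k^{3/2}]\big)^2\le\tfrac{21}4\cdot\tfrac94\cdot\tfrac87\,E[m_k^2(1-m_k)]=\tfrac{27}2E[m_k^2(1-m_k)].$$
By Cauchy–Schwarz, $(E[m_k^{3/2}])^2\le m_{k-1}E[m_k^2]$. Substituting $m_k^3=m_k^2-m_k^2(1-m_k)$ proves (6).

**Step 2: summing over scales.** Put $w_k=\Pi_{k-1}m_k$ for $k\ge1$. From (4) and (6),
$$p(K)\,\mathbb P(J=k)\le\tfrac{29}2\,\mathbb E_p\big[w_k\min\{m_k,1-m_k\}\big].\tag{7}$$
The weights satisfy $\sum_kw_k\le2$ pointwise. Indeed,
$$w_k\le m_k\prod_{i<k,\ i\equiv k\ (\mathrm{mod}\ 2)}(1-m_i),$$
and the right side telescopes to at most $1$ over each parity class.

For bounded Lipschitz $\varphi$, Lemma 1 gives
$$\min\{m_k,1-m_k\}=\inf_cp_k(|\mathbf 1_K-c|)\le p_k(|\mathbf 1_K-\varphi|)+1.35\,\sigma_k\,p_k(|\nabla\varphi|).$$
Since $w_k$ is $\mathcal F_k$-measurable, $\mathbb E_p[w_kp_k(h)]=\mathbb E_p[w_kh(X)]$ for $h\ge0$. Multiply (7) by $2^k$, sum over $1\le k\le n$, and use $2^k\sigma_k=\sigma_0$:
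$$p(K)\sum_{k=1}^n2^k\,\mathbb P(J=k)\le29\cdot2^n\,p(|\mathbf 1_K-\varphi|)+40\,\sigma_0\,p(|\nabla\varphi|).$$
Take the infimum in (1) with $n$ fixed, and then let $n\to\infty$. This gives $\sum_{k\ge1}2^k\mathbb P(J=k)\le40\sigma_0S$. As $J$ is finite almost surely,
$$W=\mathbb E[2^{J+1}-1]\le1+80\sigma_0S.\qquad\square$$

#### A.2.3 Proof of Theorem 1

**Step 1: the reversible measure.** A state of depth $k$ is $\omega=(x,u_0,\dots,u_{k-1})$ with $x\in K$. In the reference experiment, put $\omega_k=(X,U_{<k})$ and $\omega^+=(X^+,U_{<J})$. Define a measure on states by
$$\mu(h)=\sum_{k\ge0}2^k\,\mathbb E[\mathbf 1_{J\ge k}\,h(\omega_k)].$$
Its mass is $W<\infty$. Inner products below are in $L^2(\mu)$, and functions of $x$ are also viewed as functions of the state.

For $\omega$ of depth $k$, let $Bh(\omega)$ be $2^{-k}$ times the expectation, over one try from $\omega$, of $\mathbf 1_{\rm success}\,h(\text{new state})$. By Lemma 2,
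$$\langle h_1,Bh_2\rangle=\mathbb E[h_1(\omega_J)h_2(\omega^+)]=\frac1{p(K)}\sum_k\mathbb E_p\Big[\Pi_k\prod_{i=1,2}p_k\big(\mathbf 1_K\,h_i(\cdot,U_{<k})\big)\Big].\tag{8}$$
So $B$ is self-adjoint and positive semidefinite. In particular, $X^+\sim\pi$.

Let $T_0$ be the Markov kernel of one pass through line 2, with halting removed. Its successful-try part is $\frac23 2^kB$, which is self-adjoint because $B$ preserves depth.

The flow of pushes out of depth $k$ is $\frac23 2^k$ times the law of $(\omega_k,\omega_{k+1})$ on $\{J>k\}$. The reverse flow of pops is $\frac13 2^{k+1}$ times the same law. These agree, so $T_0$ is $\mu$-reversible. With halting, the kernel is the self-adjoint sub-Markov kernel
$$T=T_0-\tfrac23\lambda B.$$

**Step 2: running time and output law.** Let $\rho=d\nu_0/d\pi$, so that $0\le\rho\le M$. By (8), the state after line 1 has $\mu$-density $B\rho$. Define
$$g=\tfrac23\lambda\sum_{n\ge0}T^nB\rho .$$
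Since $\frac23\lambda B\mathbf 1=\mathbf 1-T\mathbf 1$, telescoping gives $0\le g\le M$. Fix a Borel version with these bounds.

The expected number of passes through line 2 is $\frac3{2\lambda}\mu(g)\le\frac{3MW}{2\lambda}$, so the algorithm halts almost surely. Each pass makes a query with probability $2/3$. Line 1 makes at most $M\,\mathbb E[J+1]\le MW$ expected queries. Hence $\mathbb EQ\le2MW/\lambda$.

Summing over the halting time gives $\nu(\varphi)=\langle g,B\varphi\rangle$ for bounded $\varphi$. This expression is symmetric in $\rho$ and $\varphi$, which proves reversibility. By (8), it equals $\mathbb E[\varphi(X)g(\omega^+)]$. Therefore
$$\frac{d\nu}{d\pi}(x)=h(x):=\mathbb E_x[g(\omega^+)].\tag{9}$$

**Step 3: the energy of $g$.** The definition of $g$ gives $(I-T_0)g=\frac23\lambda B(\rho-g)$. Positive semidefiniteness gives $\langle g-\rho/2,B(g-\rho/2)\rangle\ge0$. Combining these,
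$$\mathcal E:=\langle g,(I-T_0)g\rangle\le\tfrac\lambda6\langle\rho,B\rho\rangle=\tfrac\lambda6\,\mathbb E[\rho(X)\rho(X^+)]\le\tfrac{\lambda M}6 .$$

Let $\Delta_k$ equal $g(\omega_{k+1})-g(\omega_k)$ if $J>k$, $g(\omega^+)-g(\omega_k)$ if $J=k$, and $0$ if $J<k$. The flows in Step 1 give
$$\mathcal E=\sum_k2^k\,\mathbb E\big[(\tfrac23\mathbf 1_{J>k}+\tfrac13\mathbf 1_{J=k})\Delta_k^2\big].$$
Thus $\sum_k2^k\mathbb E\Delta_k^2\le\lambda M/2$.

Put $D_k=\mathbf 1_{J\ge k}\,(g(\omega^+)-g(\omega_k))=\sum_{i\ge k}\Delta_i$. By Minkowski's inequality,
$$2^{k/2}\|D_k\|_2\le\sum_{i\ge k}2^{-(i-k)/2}\,2^{i/2}\|\Delta_i\|_2 .$$
Young's convolution inequality, with $\sum_{j\ge0}2^{-j/2}=2+\sqrt2$, then yields
$$\Big(\sum_k2^k\,\mathbb ED_k^2\Big)^{1/2}\le(2+\sqrt2)\sqrt{\lambda M/2}\le\tfrac52\sqrt{\lambda M}.\tag{10}$$

**Step 4: differentiating the output density.** For $x\in\mathbb R^d$ let $h_n(x)=\mathbb E_x[\mathbf 1_{J<n}\,g(\omega^+)]$. Then $h_n\to h$ in $L^1(\pi)$.

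Given $Y_0,\dots,Y_{n-1}$, the law of the integrand does not involve $x$. By (5), $h_n$ is therefore a Gaussian integral of a bounded function. It is smooth, bounded and Lipschitz, with
$$\nabla h_n(x)=\sum_{k<n}\sqrt{a_k}\;\mathbb E_x[\xi_k\,\mathbf 1_{J<n}\,g(\omega^+)].$$
For $x\in K$, both $\mathbf 1_{J<k}\,g(\omega^+)$ and $\mathbf 1_{J\ge k}\,g(\omega_k)$ are independent of $\xi_k$. Subtracting them in the $k$-th term gives
$$\nabla h_n(x)=\sum_{k<n}\sqrt{a_k}\;\mathbb E_x[\xi_kD_k]-\sum_{k<n}\sqrt{a_k}\;\mathbb E_x[\xi_k\mathbf 1_{J\ge n}\,g(\omega^+)]\tag{11}$$
for $\pi$-almost every $x$.

The event $\{J\ge k\}$ is independent of $\xi_k$. Testing against unit vectors gives
$$|\mathbb E_x[\xi_kD_k]|\le\mathbb P_x(J\ge k)^{1/2}\,(\mathbb E_xD_k^2)^{1/2}.$$
Also $\sqrt{a_k}\le2^k/\sigma_0$. By Cauchy–Schwarz and (10), the first sum in (11) has $L^1(\pi)$ norm at most
$$\frac1{\sigma_0}\sum_k2^k\sqrt{q_k\,\mathbb ED_k^2}\le\frac5{2\sigma_0}\sqrt{\lambda MW}.$$

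For the second sum, choose $C_d$, depending only on $d$, such that $\mathbb E[|\xi_0|\mathbf 1_{|\xi_0|>C_d\sqrt n}]\le4^{-n}$ for all $n\ge1$. The second sum then has $L^1(\pi)$ norm at most
$$M\sigma_0^{-1}\big(C_d\sqrt n\,2^nq_n+2^{-n}\big).$$
Since $\sum_n2^nq_n<\infty$ and $\sum_nn^{-1/2}=\infty$, this tends to zero along a subsequence. Using that subsequence in (1) proves (3).

With the stated parameters, Proposition 1 gives $W\le2$. The final claims follow because $\frac52\sqrt{2/13}<1$. $\square$

#### A.2.4 Proof of Corollary 1

Passing to the limit in (1) extends Assumption 4 to $\psi\inf_c\pi(|h-c|)\le V_\pi(h)$ for every $h\in L^1(\pi)$. For $h=d\nu/d\pi$ we have $\pi(h)=1$, so
$$\|\nu-\pi\|_{\rm TV}=\tfrac12\pi(|h-1|)\le\inf_c\pi(|h-c|)\le\mathrm{FI}_1(\nu\|\pi)/\psi.\qquad\square$$

#### A.2.5 Proof of Corollary 2

**The lifted problem.** On $\mathbb R^{d+1}$ take
$$p'(dx,dr)=p(dx)\,Ge^{-Gr}dr,\qquad K'=\{(x,r):e^{-Gr}<\ell(x)\}.$$
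The prior $p'$ satisfies Assumption 1 with the same $\beta$, and its denoising law in $r$ is Gaussian. A query to $K'$ costs one evaluation of $\ell$, and $p'(K')=p(\ell)$.

Let $r(x)=-G^{-1}\log\ell(x)$, and let $w$ be exponential with rate $G$. The lifted posterior $\pi'$ is the law of $(x,r(x)+w)$ with $x\sim\pi$. Lifting the input point in the same way preserves $M$-warmness.

**Its perimeter.** Let $\ell_n\ge0$ be bounded Lipschitz approximants of $\ell$ as in (1). Set
$$\varphi_{n,\eta}(x,r)=\min\{1,(\ell_n(x)-e^{-Gr})_+/\eta\}.$$
The substitution $s=e^{-Gr}$ gives
$$p'(|\nabla\varphi_{n,\eta}|)\le p(|\nabla\ell_n|)+G\,p(\ell_n),$$
$$p'(|\varphi_{n,\eta}-\mathbf 1_{K'}|)\le p(\min\{\eta,\ell_n\})+p(|\ell_n-\ell|).$$
Letting $\eta\to0$ and then $n\to\infty$ shows that $K'$ satisfies Assumption 2 with constant $S+G$.

**Projecting back.** Put $\bar r=(f+b)/G$. This function is $1$-Lipschitz, and $0\le\bar r-r\le b/G$ on $\{\ell>0\}$. For $0\le s\le b/G$, the density of $w+s$ is at most $e^b$ times that of $w$.

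For a bounded Lipschitz $\varphi$ on $\mathbb R^{d+1}$, define
$$\tilde\varphi(x)=\mathbb E_w\varphi(x,r(x)+w),\qquad\bar\varphi(x)=\mathbb E_w\varphi(x,\bar r(x)+w).$$
Then $\bar\varphi$ is bounded and Lipschitz, and
$$\pi(|\nabla\bar\varphi|)\le\sqrt2\,e^b\,\pi'(|\nabla\varphi|),\qquad\pi(|\tilde\varphi-\bar\varphi|)\le\tfrac bG\,e^b\,\pi'(|\nabla\varphi|).$$
Assumption 4 and $G\ge\psi$ now give
$$\inf_c\pi(|\tilde\varphi-c|)\le e^b(\sqrt2+b)\,\pi'(|\nabla\varphi|)/\psi .$$

Let $\varphi$ approach the density ratio of the lifted output as in (1). Then $\tilde\varphi$ converges in $L^1(\pi)$ to the density ratio of its $x$-marginal. Theorem 1 with $\varepsilon=\psi\delta e^{-b}/(\sqrt2+b)$ completes the proof. $\square$

#### A.2.6 Proof of Theorem 2

Take $p=\mathcal N(0,I_d)$ and $K=\{x:\langle\theta,x\rangle\ge a\}$ for a unit vector $\theta$. Here $a$ is large and $d=\lceil Ca^2\rceil$. The relative perimeter is at most $a+1$, by the Mills ratio bound. The Cheeger constant is at least $1/1.26$, by Lemma 1. After rescaling space, it suffices to prove a lower bound of $a^2/10^4$ queries.

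Suppose that an algorithm meets the accuracy requirement with at most $a^2/10^4$ expected queries on every input. Draw $\theta$ uniformly and $x_0\sim\pi$, and let $\hat x$ be the output.

**The output stays correlated with the input.** Call $x$ *typical* if
$$a\le\langle\theta,x\rangle\le1.01a\qquad\text{and}\qquad0.99\le|x|/\sqrt d\le1.01 .$$
For large $a$ and $C$, typical points have $\pi$-mass at least $0.99$. So $x_0$ is atypical with probability at most $0.01$, and $\hat x$ with probability at most $0.06$. By Markov's inequality, the run uses more than $N=a^2/100$ queries with probability at most $0.01$.

Fix $x_0$ and the algorithm's coins. Since answers are binary, runs with at most $N$ queries have at most $2^N$ possible outputs. Let $\theta_\perp$ be the component of $\theta$ orthogonal to $x_0$. By rotation invariance, its direction is uniform in $x_0^\perp$. For a fixed $v\neq0$, the spherical cap bound gives
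$$\mathbb P\big(\langle\theta_\perp,v\rangle>s|v|\big)\le e^{-(d-1)s^2/2}.$$
By a union bound, with probability at least $0.99$ every possible output $v$ satisfies
$$\langle\theta_\perp,v\rangle\le|v|\sqrt{2(N\log2+\log100)/(d-1)}.$$

All four good events hold together with probability at least $0.91$. In that case $\langle\theta_\perp,\hat x\rangle\le a/5$ for large $a$. Writing $\gamma$ for the cosine of the angle between $x_0$ and $\hat x$,
$$a\le\langle\theta,\hat x\rangle\le\langle\theta,x_0\rangle\frac{|\hat x|}{|x_0|}\,\gamma+\frac a5 .$$
The coefficient of $\gamma$ lies in $(0,1.04a]$, so $\gamma\ge0.76$. Since $d\ge Ca^2$, the projections of $x_0$ and $\hat x$ onto $\theta^\perp$ make an angle of at most $60^\circ$.

**The contradiction.** Draw $\eta$ uniformly from the unit sphere of $\theta^\perp$. By the preceding paragraph, $\langle\eta,x_0\rangle$ and $\langle\eta,\hat x\rangle$ have the same sign with probability at least $0.91\cdot\frac23>0.6$.

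For fixed $\theta$ and $\eta$, however, each sign has $\pi$-probability $1/2$. Conditioning $x_0$ on its sign gives a $2$-warm start. The accuracy requirement therefore bounds the probability of equal signs by $\frac12+\frac1{20}<0.6$, a contradiction. $\square$

#### A.2.7 Proof of Theorem 3

**A branching bundle.** For $r\in(0,\frac12]$, $\theta\in[0,\frac12]$ and $0\le j\le d$, define on $[0,1)$
$$F_j(w)=2^{-j}\big(\lfloor2^jw\rfloor+\theta+r\{2^jw\}\big),$$
where $\{\cdot\}$ is the fractional part. For $z\in[2^{-d},2]$, let $F^z$ equal $F_j$ at $z=2^{-j}$, interpolate linearly between these points, and equal $F_0$ for $z\ge1$.

Suppose that $z\in[2^{-j-1},2^{-j}]$ with $j<d$, or that $z\ge1$ and $j=0$. Then:

- $F^z$ is increasing and maps each dyadic cell of length $2^{-j}$ into itself;
- it is affine with slope $r$ on each half of such a cell;
- it satisfies $|\partial_zF^z|\le2$;
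- it depends on $\theta$ only through an additive term $\kappa\theta$ with $\kappa\ge2^{-j-1}$.

We extend the family differently in the two parts.

- For (a), set $F^z=F_d$ on $[0,2^{-d}]$ and $F^{-z}=F^z$. Let $I=[-2,2]$.
- For (b), interpolate linearly from the identity at $z=0$ to $F_d$ at $z=2^{-d}$. Let $I=[0,2]$.

Let $\Gamma(z,w)=(z,F^z(w_1),\dots,F^z(w_d))$, with offset $\theta_i$ in coordinate $i$. Let $\tau$ be the density of the image under $\Gamma$ of Lebesgue measure on $I\times[0,1)^d$.

Then $\tau(z,y)=\prod_i\tau_i(z,y_i)$. Each $\tau_i(z,\cdot)$ is a probability density equal to $1/s(z)$ on $n(z)$ intervals, where $s(z)\in[r,1]$ is the slope. The endpoints move at speed at most $2$, and $\int_In(z)\,dz\le2(d+2)$. So the total variation of $\tau_i$ over the interior of $I\times\mathbb R$ is at most
$$\int_I\frac{2\sqrt5\,n(z)+|s'(z)|}{s(z)}\,dz\le\frac{Cd}r .$$
The other factors integrate to one for each $z$, and each end of $I$ contributes $1$. After mollification, this gives
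$$V_{\rm Leb}(\tau)\le Cd^2/r.\tag{12}$$

Each curve $z\mapsto\Gamma(z,w)$ has speed at most $\sqrt{1+4d}$. For Lipschitz $\varphi$ and $z,z'\in I$, integration along these curves gives
$$\int\big|\varphi(\Gamma(z,w))-\varphi(\Gamma(z',w))\big|\,dw\le\sqrt{1+4d}\int|\nabla\varphi|\,\tau.\tag{13}$$

**Proof of (a).** Take $r=1/(6\sqrt d)$, all $\theta_i=0$, and $K=\{\tau>0\}$. Then $\tau=r^{-d}\mathbf 1_K$ and $\pi=\tau/4$. By (12), $S=O(d^{5/2})$.

The part of $K$ with $z\in[1,2]$ is a box with sides at most $1$. Apply its Cheeger inequality, and average (13) over $z\in I$ and $z'\in[1,2]$. This gives $\psi\ge c/\sqrt d$.

Now consider one stationary Metropolis step of size $\sigma$, with proposal $(z',y')=(z+\sigma\zeta,\,y+\sigma\xi)$. An accepted move from $\{z\le0\}$ to $\{z>0\}$ falls into one of three cases.

1. It has $z'\le2^{-d}$. By stationarity, this has probability at most $2^{-d}$.
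2. It has $|\zeta|>\sqrt d$. This has probability at most $2e^{-d/2}$.
3. It has $z'>2^{-d}$ and $\sigma\ge z'/\sqrt d$.

In the third case, each factor of the cross-section at $z'$ occupies a fraction $r$ of every dyadic cell of some length $L\le2z'$. Bounding the Gaussian density by its maximum on each cell shows that this factor is hit with probability at most
$$r(1+L/\sigma)\le r(1+2\sqrt d)\le\tfrac12 .$$
The coordinates are independent, so this case has probability at most $2^{-d}$.

The stationary crossing probability is thus at most $4e^{-d/2}$ for every $\sigma$. Start from $\pi(\cdot\mid z\le0)$. The law remains at most $2\pi$, so after $N$ steps $\mathbb P(z>0)\le8Ne^{-d/2}$. Since $\pi(z>0)=1/2$, TV error $1/4$ requires $N\ge e^{d/2}/32$.

**Proof of (b).** Take $r=1/8$, and let $p$ be uniform on $D=[0,3]\times[0,1]^d$. For $z_0\in[0,1]$ put
$$\ell(z,y)=1+\tau(z-z_0,y).$$
Then $1\le\ell\le9^d$, $\pi=\ell\,\mathbf 1_D/5$ and $p\le\frac53\pi$. By (12), $V_p(\ell)/p(\ell)=O(d^2)$.

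To bound $\psi$, let $\varphi$ be bounded and Lipschitz, with median $c_0$ on $D$. The Cheeger inequality of the box gives $\int_D|\varphi-c_0|\le C\int_D|\nabla\varphi|$. Integrating in $z$ then gives
$$\int|\varphi(z_0,w)-c_0|\,dw\le\tfrac13\int_D|\varphi-c_0|+\int_D|\nabla\varphi|\le C\int_D|\nabla\varphi| .$$
Since $\Gamma(0,w)=(0,w)$, the translate of (13) with $z'=0$ extends this bound to the bundle. Hence $\pi(|\varphi-c_0|)\le C\sqrt d\,\pi(|\nabla\varphi|)$.

Now draw $z_0\in[0,1]$ and $\theta_i\in[0,\frac12]$ independently and uniformly, and fix a point $(z,y)$. It lies in the layer $0\le z-z_0<2^{-d}$ with probability at most $2^{-d}$.

Beyond that layer, condition on $z_0$. The coordinate $y_i$ can be covered only by the image of its own dyadic cell. That image has length $r2^{-j}$ and is translated by $\kappa\theta_i$, whose density is at most $2^{j+2}$. So $y_i$ is covered with probability at most $4r=1/2$, independently over $i$. Therefore
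$$\mathbb P\big(\ell(z,y)\ne1\big)\le2^{1-d}.$$

Suppose that an algorithm makes at most $Q$ expected evaluations on every member. It exceeds $10Q$ evaluations with probability at most $1/10$. Until it finds a point with $\ell\neq1$, it agrees with its run on $\ell\equiv1$, which is independent of the hidden parameters. Its output therefore lies in $\{\ell>1\}$ with probability at most
$$\tfrac1{10}+(10Q+1)\,2^{1-d}.$$
But $\pi(\ell>1)\ge2/5$ for every member. TV error $1/20$ thus forces $10Q+1\ge2^{d-3}$. $\square$
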